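# Convergence rates for generalized equilibrium and fixed point problems and weak Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider common solutions of a generalized equilibrium problem and a fixed point problem for a nonexpansive self-mapping of a closed convex subset $C$ of the unit ball of a Banach space $X$. Let $e_N(X)$ be the best worst-case residual attainable with $N$ evaluations at points of $C$. We prove that $X$ is a weak Hilbert space whenever $\sum e_N(X)/(N\log N)<\infty$. The hypothesis is sharp: every nonincreasing rate not below $(\log\log N)^{-2}$ for which this series diverges is attained in an Orlicz space which is not weak Hilbert. The conclusion cannot be strengthened to isomorphism with a Hilbert space: we construct a non-Hilbertian space with $e_N(X)=O((\log N)^{-c})$ for some $c>0$.

**Mathematical subject classification:** 47H09, 47J25, 46B07, 65Y20.

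**Key words:** generalized equilibrium problem, variational inequality, nonexpansive mapping, rate of convergence, weak Hilbert space.

## 1 Introduction and preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$, closed unit ball $B_X$ and normalized duality mapping $J$, and $C\subset X$ is nonempty, closed and convex. We use the following terminology.

(1) $S:C\to C$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ on $C$. Its fixed point set is $\operatorname{Fix}(S)$.

(2) $A:C\to X^*$ is *$\delta$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|^2$ on $C$. It is then monotone and $(1/\delta)$-Lipschitz.

(3) $X$ is a *weak Hilbert space* [14] if there are $c,K>0$ such that every finite-dimensional subspace $E$ contains a subspace of dimension at least $c\dim E$ which is $K$-isomorphic to a Hilbert space and $K$-complemented in $X$.

For $F:C\times C\to\mathbb R$, let $EP(F,A)$ be the set of $x\in C$ such that
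$$F(x,y)+\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
The case $F=0$ is the variational inequality, with solution set $VI(C,A)$. We impose the usual conditions of [1]:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

In 2010, Qin, Cho and Kang [16] proved the following result.

**Theorem QCK.** *In a Hilbert space, let $F$ satisfy (A1)–(A4), let $A_1,A_2,A_3$ be inverse-strongly monotone and let $S_1,S_2,\dots$ be nonexpansive self-mappings of $C$. Suppose that*
$$\textstyle\bigcap_i\operatorname{Fix}(S_i)\cap EP(F,A_3)\cap VI(C,A_1)\cap VI(C,A_2)\ne\emptyset.$$
*Under suitable restrictions on its parameters, a viscosity iteration with finitely many evaluations per step converges strongly to a point of this set.*

They asked for an extension to Banach spaces. The related Banach space results known to us take one of two routes. Some replace nonexpansive mappings by classes defined through a Lyapunov functional [17, 18]. Others project onto the convex hull of a set of approximate fixed points [9], which cannot be formed from finitely many evaluations.

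For one nonexpansive mapping alone, the geometry of the space is no obstacle: Halpern's iteration has residual $O(1/N)$ in every normed space [4]. Lower bounds for one mapping in $\ell_p^d$ are given in [5]. We ask which spaces admit a reasonable rate for the combined problem. To cover all methods at once, we use the oracle model of [12].

**Definition 1.1.** A *problem* consists of $C\subset B_X$, a nonexpansive $S:C\to C$, a bifunction $F$ satisfying (A1)–(A4) and a $2$-inverse-strongly monotone $A$, such that
$$\Omega:=\operatorname{Fix}(S)\cap EP(F,A)\neq\emptyset.$$
It comes with a resolvent, which assigns to each $x\in C$ a point $u\in C$ and a functional $j\in J(u-x)$ with
$$F(u,y)+\langle Ax+j,y-u\rangle\ge0,\qquad\forall y\in C.\tag{1.2}$$
An *evaluation* at $x\in C$ returns $Sx$, $Ax$ and $(u,j)$. A point $x\in C$ is an *$\varepsilon$-solution* if $\|x-Sx\|\le\varepsilon$ and there is $u\in C$ with $\|u-x\|\le\varepsilon$ and
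$$F(u,y)+\langle Au,y-u\rangle\ge-\varepsilon\|y-u\|,\qquad\forall y\in C.\tag{1.3}$$
A *method* is given $C$, makes adaptive evaluations and returns a point of $C$. It may be randomized. We denote by $e_N(X)$ the infimum of those $\varepsilon$ for which some method with at most $N$ evaluations returns an $\varepsilon$-solution of every problem with probability at least $1/2$.

The bound on $C$ and the constant $2$ are normalizations, and resolvents always exist in reflexive spaces (cf. [1]). Only evaluations are counted. The sequence $e_N(X)$ is nonincreasing and at most $2$, and it is $O(N^{-1/2})$ in Hilbert spaces.

In this paper, we show that even a very slow rate determines much of the linear structure of the space. With no assumption of convexity, smoothness or reflexivity, the condition
$$\sum_{N\ge3}\frac{e_N(X)}{N\log N}<\infty\tag{1.4}$$
implies that $X$ is a weak Hilbert space (Theorem 2.1). A rate $O((\log\log N)^{-1-\eta})$ with $\eta>0$ is enough for this. Among nonincreasing rates not below $(\log\log N)^{-2}$, the series test is exact (Theorem 2.3). The conclusion cannot be replaced by "isomorphic to a Hilbert space" (Theorem 2.5).

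We need the following known facts.

**Lemma 1.2** ([10, 11, 14, 15]).

(1) *(Dvoretzky–Rogers, Milman.) Every $d$-dimensional normed space contains vectors $x_1,\dots,x_k$, $k=\lceil d/2\rceil$, with $\|x_j\|\ge1/4$ and*
$$\Big\|\sum a_jx_j\Big\|\le\Big(\sum a_j^2\Big)^{1/2},\qquad\forall a\in\mathbb R^k.\tag{1.5}$$
*It has a subspace of dimension at least $c_0(\mathbb E\|\sum\pm x_j\|)^2$ which is $2$-isomorphic to a Hilbert space. Here $c_0>0$ is absolute.*

(2) *(Maurey–Pisier, Pisier.) If $\ell_1$ is not finitely representable in $X$, then $X$ is K-convex, and $X$ and $X^*$ have finite cotype.*

(3) *If $X$ is K-convex and there is $c>0$ such that each finite-dimensional subspace $E$ of $X$ or $X^*$ contains a subspace of dimension at least $c\dim E$ which is $2$-isomorphic to a Hilbert space, then $X$ is weak Hilbert.*

(4) *A weak Hilbert space with a symmetric basis is isomorphic to $\ell_2$.*

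**Lemma 1.3** ([8, Section 1.f], [19]). *A Banach lattice which is $p$-convex and $q$-concave with constants one, $1<p\le2\le q<\infty$, has modulus of convexity at least $ct^q$ and modulus of smoothness at most $Kt^p$. If $p=2$, then $J$ is $K$-Lipschitz and $\|w+h\|^2\le\|w\|^2+2\langle Jw,h\rangle+K\|h\|^2$. The constants depend only on $p$ and $q$.*

Our lower bounds come from the following configurations.

**Definition 1.4.** Let $0<\varepsilon<1$. An *$\varepsilon$-obtuse system of size $n$* in $X$ consists of $z_0,\dots,z_n\in B_X$ and $\varphi_0,\dots,\varphi_n\in B_{X^*}$ such that, for distinct $k,l\ge1$,
$$\varphi_k(z_k)=1,\qquad\varphi_k(z_l)<-\varepsilon^2,\qquad\varphi_0(z_k)<-\varepsilon,\qquad\varphi_k(z_0)<-\varepsilon.$$

**Lemma 1.5.** *If $X$ or $X^*$ has an $\varepsilon$-obtuse system of size $n>4(N+1)/\varepsilon^2$, then $e_N(X)\ge\varepsilon/4$. If $\ell_1$ is finitely representable in $X$, then $e_N(X)\ge1/8$ for all $N$.*

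*Proof.* Suppose that the strict inequalities hold with a fixed margin and that each $\varphi_k(z_k)$ is sufficiently close to $1$. By the Bishop–Phelps–Bollobás theorem [2], a small perturbation is then an obtuse system. The definition is symmetric in points and functionals, so Goldstine's theorem transfers a system from $X^*$ to $X$.

In $\ell_1$, let $z_0,z_1,\dots$ be the unit vectors. Let $\varphi_0=(-1,-1,\dots)$, and obtain $\varphi_k$ by changing its $k$th entry to $1$. This gives $\frac12$-obtuse systems of every size. By the Hahn–Banach theorem and the same perturbation, they pass to any space in which $\ell_1$ is finitely representable. It therefore suffices to treat a system in $X$.

Let $v$ be a point of least norm $\rho$ in $\operatorname{conv}\{z_1,\dots,z_n\}$, so that $\varepsilon<\rho\le1$. Choose a norm-one functional $f$ with $f(z_k)\ge\rho$ for $k\ge1$. Put
$$w_k=\frac{\rho z_k}{f(z_k)},\quad C=\operatorname{conv}\{0,w_1,\dots,w_n\},\quad F=0,\quad A\equiv-f,\quad S_kx=\varphi_k(x)^+z_k.$$
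Since $f(v)=\rho$, only points $z_k=w_k$ enter a convex representation of $v$, and so $v\in C$. Each $S_k$ is nonexpansive, maps $C$ into $[0,w_k]$ and fixes $w_k\in VI(C,A)$. Minimizing $\frac12\|y-x\|^2-f(y)$ over $C$ gives a resolvent independent of $k$. We thus have $n$ problems which differ only in $S_k$.

Write $x\in C$ as $\sum b_lz_l$ with $b_l\ge0$, and let $b=\sum b_l$. Then $\varphi_k(x)\le b_k-\varepsilon^2(b-b_k)$. Hence $S_kx\ne0$ for at most $2/\varepsilon^2$ indices $k$.

Fix the random choices of a method, and run it with the answer $0$ for every value of $S$. For more than $n/2$ indices $k$, the mapping $S_k$ vanishes at all $N$ queries and at the output $x$. For these $k$, the run is the actual run on problem $k$. If $x$ were an $\eta$-solution with $\eta\le\varepsilon/4$, then $\|x\|\le\eta$, and the point $u$ in (1.3) would have $\|u\|\le2\eta$. Taking $y=v$ would give
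$$\rho-2\eta\le f(v-u)\le\eta(\rho+2\eta)\le\tfrac32\eta,$$
contrary to $\rho>\varepsilon$. The success probability averaged over $k$ is therefore less than $1/2$. □

The next lemma is the main step. It turns a small deviation from Euclidean growth into an exponentially large obtuse system. The use of skew two-valued random variables is suggested by Opial's example in $L^p$ [13].

**Lemma 1.6.** *Let $x_1,\dots,x_k$ be vectors in a Banach space $Y$ satisfying (1.5). Put $h(p)=\mathbb E\|\sum\xi_jx_j\|$, where the $\xi_j$ are independent, equal $\pm1$ with probability $p/2$ each, and vanish otherwise. Let $0<p\le1/2$, $t=h(p)$, $0<\eta\le1/4$ and $\eta t\ge40$. If*
$$h(2p)<\sqrt2\,(1-4\eta)\,t,$$
*then $Y$ has an $(\eta/18)$-obtuse system of size $n$ whenever $n^2<\frac\eta4\exp(\eta^4t^2/18)$.*

*Proof.* By (1.5), $\sum\psi(x_j)^2\le1$ for $\psi\in B_{Y^*}$. For independent $\zeta_j\in[-1,1]$ and $Z=\sum\zeta_jx_j$, the Efron–Stein and Hoeffding inequalities [3] give
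$$\operatorname{Var}\|Z\|\le4,\qquad\mathbb P\{\psi(Z-\mathbb EZ)\ge r\}\le e^{-r^2/2}\quad(r>0).\tag{1.6}$$
For the first bound, note that replacing $\zeta_j$ decreases $\|Z\|$ by at most $2|\psi(x_j)|$, where $\psi$ norms $Z$.

*Step 1. A rotation.* Give each index, independently, the label $1$, $2$ or $0$ with probabilities $p,p,1-2p$, and an independent random sign $s_j$. Let $U$ and $V$ be the sums of $s_jx_j$ over the labels $1$ and $2$. Then
$$\mathbb E\|U\|=\mathbb E\|V\|=t,\qquad\mathbb E\|U+V\|=h(2p)\le2t.$$
By Jensen's inequality, $h$ is nondecreasing, and the Lipschitz function $H(\alpha)=\mathbb E\|U\cos\alpha+V\sin\alpha\|$ satisfies $H(\eta)\ge t\cos\eta$. Since $H(\pi/4)<(1-4\eta)t$, we have
$$H(\eta)-H(\pi/4)>4\eta t\,(\pi/4-\eta).$$
Hence there is $\alpha\in(\eta,\pi/4)$ with $H'(\alpha)<-4\eta t$ at which all the finitely many functions $\|U\cos\alpha+V\sin\alpha\|$ are differentiable.

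Put $a=\cos\alpha$, $b=\sin\alpha$ and $Z=aU+bV=\sum\zeta_jx_j$. Choose a norming functional $\varphi_Z$ for each value of $Z$. With $P=\mathbb E\varphi_Z(U)$ and $Q=\mathbb E\varphi_Z(V)$, we have
$$aP+bQ=H(\alpha)\le\sqrt2\,t,\qquad bP-aQ=-H'(\alpha)>4\eta t.$$
For $\pi_1=\sin(\alpha-\eta)$ and $\pi_2=\cos(\alpha-\eta)$, it follows that
$$\pi_1a-\pi_2b=-\sin\eta,\qquad\pi_1P-\pi_2Q=-H(\alpha)\sin\eta-H'(\alpha)\cos\eta\ge2\eta t.\tag{1.7}$$

*Step 2. Conditioning.* Using further independent coins, define $\sigma_j$ as follows. For label $1$, put $\sigma_j=s_j$ with probability $\pi_1$. For label $2$, put $\sigma_j=-s_j$ with probability $\pi_2$. In all other cases put $\sigma_j=0$. Let $T=\sum\sigma_jx_j$.

Given the labels and signs, $T$ has mean $\pi_1U-\pi_2V$. Given $\sigma=(\sigma_j)$, the $\zeta_j$ are independent with means $\sigma_j(\pi_1a-\pi_2b)/(\pi_1+\pi_2)$. Thus (1.7) yields
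$$\mathbb E\varphi_Z(T)\ge2\eta t,\qquad\mathbb E(Z\mid\sigma)=-\mu T,\qquad\mu:=\frac{\sin\eta}{\pi_1+\pi_2}\ge\frac{2\eta}3.\tag{1.8}$$
Also, $\mathbb E\|T\|=h(p(\pi_1+\pi_2))\in[t,2t]$.

Let $\mathcal B$ be the event that $\|T\|\notin[t/2,3t]$ or $\|Z\|>3t$. By (1.6), $\mathbb P(\mathcal B)\le20/t^2$ and $\mathbb E\|T\|^2\le5t^2$. Hence $\mathbb E(\|T\|1_{\mathcal B})\le10$. For $\mathcal G=\mathcal B^c\cap\{\varphi_Z(T)\ge\eta t\}$, we obtain
$$2\eta t\le10+\eta t+3t\,\mathbb P(\mathcal G),$$
so $\mathbb P(\mathcal G)\ge\eta/4$. Fix a value of $\sigma$ with $\mathbb P(\mathcal G\mid\sigma)\ge\eta/4$. Now $T$ is a fixed vector with $t/2\le\|T\|\le3t$.

*Step 3. Sampling.* Draw $Z_1,\dots,Z_n$ independently from the law of $Z$ given $\sigma$ and $\mathcal G$. Put $\varphi_k=\varphi_{Z_k}$, and let $\varphi_0$ norm $T$. Set $r=\mu\eta t/2\ge\eta^2t/3$.

There are $n^2$ pairs $k\ne l$ with $k\ge0$ and $l\ge1$. For each of them, $\varphi_k$ is independent of $Z_l$, so (1.6) and (1.8) give
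$$\mathbb P\{\varphi_k(Z_l+\mu T)\ge r\}\le\frac4\eta\,e^{-\eta^4t^2/18}.$$
We can therefore choose the $Z_l$ so that none of these events occurs. For distinct $k,l\ge1$, we then have
$$\varphi_k(Z_l)<-\mu\eta t/2,\qquad\varphi_0(Z_l)<-\mu t/4,\qquad\varphi_k(T)\ge\eta t.$$
Put $z_l=Z_l/\|Z_l\|$ and $z_0=-T/\|T\|$. Both denominators are at most $3t$, so
$$\varphi_k(z_l)<-\eta^2/9,\qquad\varphi_0(z_l)<-\eta/18,\qquad\varphi_k(z_0)\le-\eta/3.$$
This is the required system. □

The last two lemmas are used for the upper bounds. We say that $X$ has the *$(\varepsilon,m,\delta)$-covering property* if every closed convex $D\subset B_X$ with $\operatorname{dist}(0,D)\ge\varepsilon$ is covered by at most $m$ balls of radius $1-\delta$ centered in $\operatorname{conv}(D\cup\{0\})$.

**Lemma 1.7.** *Let $\varepsilon,\delta\in(0,1)$. If $X$ has the $(\varepsilon,m,\delta)$-covering property, then a deterministic method finds a $10\varepsilon$-solution of every problem with at most $4(2m)^n$ evaluations, where $n=\lceil\delta^{-1}\log(1/\varepsilon)\rceil$.*

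*Proof.* Fix $z\in\Omega$. Given $x\in C$, evaluate at $x$ and at its resolvent point $u$. Put $s=\|u-x\|$ and $g=j+Ax-Au$. Then
$$\|g\|\le3s/2,\qquad g(u-x)\ge s^2/2,\qquad F(u,y)+\langle Au,y-u\rangle\ge-g(y-u)\quad\forall y\in C.$$
Taking $y=z$ and using monotonicity, we obtain $g(z-u)\ge0$. There are three cases.

(a) If $\|x-Sx\|\le10\varepsilon$ and $s\le20\varepsilon/3$, then $x$ is a $10\varepsilon$-solution.

(b) If $s>20\varepsilon/3$, then $f=g/\|g\|$ satisfies $f(z-x)\ge s/3\ge2\varepsilon$.

(c) If $\|x-Sx\|>10\varepsilon$, let $f$ norm $Sx-x$. Then $f(z-x)\ge5\varepsilon$ or $-f(z-Sx)\ge5\varepsilon$. Moreover, $\|z-Sx\|\le\|z-x\|$.

We search a tree of pairs $(x,r)$ level by level, starting from $(x_0,2)$ with any $x_0\in C$, and stop when (a) occurs. Call a pair good if $\|z-x\|\le r$.

In cases (b) and (c), we obtain at most two sets
$$D=\{w\in C:\|w-y\|\le r,\ f(w-y)\ge2\varepsilon\},\qquad y\in C,\ \|f\|=1,$$
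one of which contains $z$ if the pair is good. Apply the covering property to $(D-y)/r$. It covers $D$ by at most $m$ balls of radius $(1-\delta)r$ centered in $C$. These balls are the children of $(x,r)$.

A good pair at which we do not stop has a good child and satisfies $r\ge2\varepsilon$. Since $2(1-\delta)^n<2\varepsilon$, we stop by level $n$, after visiting at most $2(2m)^n$ pairs. □

**Lemma 1.8.** *Let $|\cdot|\le\|\cdot\|$ be an equivalent norm on $X$ with modulus of convexity at least $ct^3$. To each $v\in B_X$ assign a set $\mathcal F(v)$ of at most $n$ functionals of norm at most $K_0$, where $n\ge1$. Let $0<\gamma<1$. Then every closed convex $D\subset B_X$ is the union of at most $\exp(K\gamma^{-3}\log2n)$ closed convex sets $D'$ such that the point $v\in D'$ minimizing $|\cdot|$ satisfies*
$$|f(z-v)|\le\gamma,\qquad\forall z\in D',\ f\in\mathcal F(v).$$
*The constant $K$ depends only on the two norms and $K_0$.*

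*Proof.* Let $v$ minimize $|\cdot|$ on $D$. The subset on which all the displayed inequalities hold contains $v$ and has the required property. The rest of $D$ is covered by at most $2n$ sets $\{z\in D:\pm f(z-v)\ge\gamma\}$.

If $v'$ is the minimizer on one of these sets, then $|v-v'|\ge c'\gamma$. By uniform convexity, $|v|\le|(v+v')/2|\le|v'|-c''\gamma^3$. Repeat the construction in each nonempty set. Since the minimum is at most $1$, the process stops after $O(\gamma^{-3})$ generations. □

## 2 Main results

**Theorem 2.1.** *Let $X$ be a real Banach space with $e_N(X)\to0$, and put $a_j=e_{2^{2^j}}(X)$. There is $c>0$, depending on $X$, such that every $d$-dimensional subspace of $X$ or $X^*$ contains a subspace of dimension at least*
$$c\,d\,\exp\Big(-K\sum_{0\le j\le\log_2d}a_j\Big)\tag{2.1}$$
*which is $2$-isomorphic to a Hilbert space. Here $K$ is absolute. In particular, every real Banach space satisfying (1.4) is a weak Hilbert space.*

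*Proof.* By Lemmas 1.5 and 1.2(2), $X$ is K-convex, and $X$ and $X^*$ have finite cotype. Let $Y$ be either of these spaces. In a $d$-dimensional subspace of $Y$, choose $x_1,\dots,x_k$ as in Lemma 1.2(1). Define $h$ as in Lemma 1.6, and put
$$\eta_j=72a_j+2^{-j/8}.$$

First, we show that there is $j_0$, depending only on $X$, such that $\eta_j\le1/40$ for $j\ge j_0$ and
$$h(2p)\ge\sqrt2\,(1-4\eta_j)\,h(p)\quad\text{if }p\le\tfrac12,\ j\ge j_0,\ 2^j\le h(p)<2^{j+1}.\tag{2.2}$$
Put $t=h(p)$ and $N=2^{2^j}$. Then $\eta_jt\ge2^{7j/8}$ and $\eta_j^4t^2\ge2^{3j/2}$. For all large $j$, we therefore have $\eta_jt\ge40$, and there is an integer $n$ with
$$n>\frac{4(N+1)}{(\eta_j/18)^2},\qquad n^2<\frac{\eta_j}4\exp(\eta_j^4t^2/18).$$
If (2.2) failed, Lemmas 1.6 and 1.5 would give $a_j=e_N(X)\ge\eta_j/72>a_j$. This proves (2.2).

Next, we find a starting point for (2.2). If $Y$ has cotype $q$, then $h(p)\ge c_1\mathbb E\nu^{1/q}$, where $\nu$ is binomial with parameters $k$ and $p$. Hence there is $m\geq1$, depending only on $X$, such that $h(p)\ge2^{j_0}$ whenever $pk\ge m$. The case $k<m$ is absorbed in the constant $c$. Otherwise, choose an integer $s\ge0$ such that $p_0=2^{-s}$ satisfies $m\le p_0k<2m$.

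By (2.2), the sequence $h(p_0),h(2p_0),\dots,h(1)$ grows by a factor at least $0.9\sqrt2>2^{1/3}$ at each step. So each interval $[2^j,2^{j+1})$ contains at most three of its terms. All terms are at most $\sqrt k\le d$, by (1.5). Multiplying the inequalities (2.2), we arrive at
$$h(1)\ge2^{s/2}\prod_{j_0\le j\le\log_2d}(1-4\eta_j)^3\ge\sqrt{\frac k{2m}}\,\exp\Big(-15\sum_{0\le j\le\log_2d}\eta_j\Big).$$
Since $\sum2^{-j/8}<\infty$, Lemma 1.2(1) gives (2.1) with $K=2160$.

Finally, the sum of $1/(N\log N)$ over $2^{2^j}\le N<2^{2^{j+1}}$ lies between two positive constants. By monotonicity, (1.4) is equivalent to $\sum a_j<\infty$, and it implies $e_N(X)\to0$. The dimension (2.1) is then proportional to $d$, and Lemma 1.2(3) completes the proof. □

**Corollary 2.2.**

(1) *For a Banach space $X$ with a symmetric basis, the following are equivalent: $X$ is isomorphic to $\ell_2$; some equivalent norm has $e_N=O(N^{-1/2})$; some equivalent norm satisfies (1.4).*

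(2) *If $X$ is isomorphic to an infinite-dimensional $L^p$ space, $1<p<\infty$, $p\ne2$, then $\inf_Ne_N(X)>0$.*

*Proof.* (1) In a Hilbert space, use the alternatives in the proof of Lemma 1.7. In case (b), project $x$ onto the half-space $\{w:f(w-x)\ge2\varepsilon\}$ and then onto $C$. In case (c), pass to $(x+Sx)/2$. Each step decreases $\|x-z\|^2$ by at least $4\varepsilon^2$, so $e_N=O(N^{-1/2})$. This rate implies (1.4). The remaining implication follows from Theorem 2.1 and Lemma 1.2(4).

(2) Either $X$ or $X^*$ contains an isomorphic copy of $\ell_q$ with $q>2$. Uniformly Euclidean subspaces of $\ell_q^d$ have dimension $O(d^{2/q})$ [11]. If $e_N(X)\to0$, then (2.1) is $d^{1-o(1)}$, a contradiction. □

We now show that the series condition cannot be weakened.

**Theorem 2.3.** *Let $(\rho_N)_{N\ge3}$ be nonincreasing, with $\rho_N\ge(\log\log N)^{-2}$ for large $N$ and $\sum\rho_N/(N\log N)=\infty$. There is a uniformly convex and uniformly smooth Orlicz sequence space $X$ which is not weak Hilbert and satisfies $e_N(X)=O(\rho_N)$. Deterministic methods attain this bound.*

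*Proof.* Put $\theta(s)=\min\{\frac14,\rho_{\lceil\exp\exp(50s)\rceil}\}$ for $s\ge0$, and $\theta(s)=\theta(0)$ for $s<0$. Then $\theta$ is nonincreasing and $\int_0^\infty\theta=\infty$. Define
$$\omega(t)=\exp\int_0^{\log(1/t)}\theta(s)\,ds,\qquad g(t)=t\,\omega(|t|),\quad g(0)=0,\qquad M(t)=\int_0^{|t|}g.$$
The function $\omega$ is decreasing, and $g$ is concave on $[0,\infty)$. For $t>0$ and $0<\lambda\le1$, we have $\lambda g(t)\le g(\lambda t)\le\lambda^{3/4}g(t)$. It follows that $\frac12\le M(1)\le\frac47$ and
$$\lambda^2M(t)\le M(\lambda t)\le\lambda^{7/4}M(t),\qquad\tfrac74M(t)\le tg(t)\le2M(t).\tag{2.3}$$
Concavity also gives
$$|g(a)-g(b)|\le2g(|a-b|),\qquad M(a+b)\le M(a)+g(a)b+2M(b).\tag{2.4}$$

Let $\Phi(x)=\sum M(x_i)$, and let $X$ be the Orlicz space with unit ball $\{\Phi\le M(1)\}$. Then $\|x\|_2\le\|x\|$. Since $M(t^{4/7})$ is convex and $M(\sqrt t)$ is concave, $X$ is $\frac74$-convex and $2$-concave with constants one. Thus Lemma 1.3 applies.

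Since $M(t)/t^2\to\infty$ as $t\to0$, the symmetric basis of $X$ is not equivalent to that of $\ell_2$. Hence $X$ is not isomorphic to $\ell_2$, and it is not weak Hilbert by Lemma 1.2(4).

Let $\tau>0$ be small, and put $\vartheta=\theta(\log(1/\tau))$ and $\varepsilon=16(\tau+\vartheta)$. We may assume that $\varepsilon<1$. We claim that $X$ has the $(\varepsilon,\exp(\tau^{-46}),\tau^3)$-covering property.

If $|b|=\lambda|a|$ with $0<\lambda\le1$ and $|a|\le\tau$, then $|ag(b)-bg(a)|\le\lambda(\lambda^{-\vartheta}-1)\,ag(a)\le\vartheta\,ag(a)$. Hence
$$|ag(b)-bg(a)|\le\vartheta\,(ag(a)+bg(b)),\qquad|a|,|b|\le\tau.\tag{2.5}$$

Let $D\subset B_X$ be closed and convex with $\operatorname{dist}(0,D)\ge\varepsilon$. Apply Lemma 1.8 with the given norm, $\gamma=\tau^{15}$, and the coordinate functionals indexed by $I(v)=\{i:|v_i|>\tau^5\}$. There are at most $\tau^{-10}$ such indices, so we obtain at most $\exp(\tau^{-46})$ sets $D'$.

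Fix one of these sets. Let $v$ be its point of least norm, put $u=v/\|v\|$, and take $z\in D'$. The norming functional of $v$ is a positive multiple of $(g(u_i))$. Therefore
$$\sum g(u_i)z_i\ge\|v\|\sum g(u_i)u_i\ge\tfrac78\varepsilon.$$
We estimate $\Delta_i=g(z_i)u_i-g(u_i)z_i$ on three sets of indices.

(a) For $i\in I(v)$, we have $g(v_i)u_i-g(u_i)v_i\ge0$, since $\omega$ is decreasing and $\|v\|\le1$. As $|z_i-v_i|\le\gamma$, (2.4) gives $\Delta_i\ge-3\gamma^{3/4}$. These terms sum to at least $-3\tau$.

(b) For $i\notin I(v)$, we have $|u_i|\le\tau^4$, so $|\Delta_i|\le2\tau^3$. At most $\tau^{-2}$ indices have $|z_i|>\tau$. Those outside $I(v)$ contribute at least $-2\tau$.

(c) By (2.5) and (2.3), the remaining terms sum to at least $-3\vartheta$.

Consequently, $\sum g(z_i)u_i\ge\varepsilon/2\ge8\tau$. From (2.3) and (2.4), we obtain
$$\Phi(z-\tau^2u)\le M(1)-8\tau^3+2\tau^{7/2}\le(1-\tau^3)^2M(1).$$
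Thus $\|z-\tau^2u\|\le1-\tau^3$. Since $\tau^2u\in[0,v]$, the claim follows.

By Lemma 1.7, $\exp(\tau^{-50})$ evaluations suffice for a $10\varepsilon$-solution when $\tau$ is small. Taking $\tau=(\log N)^{-1/50}$, we conclude that
$$e_N(X)\le160\big((\log N)^{-1/50}+\rho_N\big)=O(\rho_N).\qquad\square$$

**Remark 2.4.** The same proof with $\theta(s)=1/(s+4)$ for $s\ge0$ gives an Orlicz space with $M(t)\asymp t^2\log(1/t)$ near zero and $e_N=O(1/\log\log N)$. By Theorem 2.1, no equivalent norm on this space has $e_N=O((\log\log N)^{-1-\eta})$ for any $\eta>0$.

Our last theorem shows that (1.4) does not force isomorphism with a Hilbert space. The underlying space is modelled on Johnson's Tsirelson-type examples [7, 15]. The essential point is the choice of the equivalent norm (2.9).

**Theorem 2.5.** *There is a superreflexive Banach space $X$, not isomorphic to a Hilbert space, such that $e_N(X)=O((\log N)^{-c})$ for some $c>0$. Deterministic methods attain this bound.*

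*Proof.* We write $x_I$ for the restriction of a sequence to $I\subset\mathbb N$. The letter $K$ denotes absolute constants.

*Step 1. A family of norms.* Put $m_\ell=2^{\ell+6}$ and $p_\ell=2m_\ell/(m_\ell-1)\in(2,3)$. A block of rank $0$ is a singleton. A block of rank $n+1$ beginning at $\ell$ consists of $\{\ell\}$ followed by $2^{m_\ell}-1$ consecutive blocks of rank $n$. These $2^{m_\ell}$ blocks are its children. Split $\mathbb N$ into consecutive blocks of ranks $1,2,3,\dots$. In the resulting hierarchy, distinct blocks of positive rank begin at distinct integers.

Define a norm $\nu_\ell$ recursively. On singletons, take the absolute value. On a block beginning at $k$, combine the norms of its children by the $\ell_{p_k}$ norm if $k\ge\ell$, and by the $\ell_2$ norm if $k<\ell$. Combine the top blocks by the $\ell_2$ norm. Put
$$q_\ell=(1-2^{-\ell})\nu_\ell^2,\qquad|x|=q_1(x)^{1/2},\qquad[x,y]_\ell=\tfrac12q_\ell'(x)y.$$
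Let $X$ be the completion of the finitely supported sequences under $|\cdot|$.

Each $\nu_\ell$ is $2$-convex and $3$-concave with constants one, so Lemma 1.3 applies uniformly in $\ell$. For disjointly supported vectors, $q_\ell$ is subadditive and $|\cdot|^3$ is superadditive. The functional $[x,\cdot]_\ell$ is supported in the support of $x$. Since $\nu_\ell\le\nu_{\ell+1}$, we have
$$q_{\ell+1}\ge(1+2^{-\ell-1})\,q_\ell.\tag{2.6}$$

Giving equal norms to all children but the first, recursively, produces a nonzero $x$ in a block of rank $n$ with $\nu_1(x)^2\le(2/3)^n\|x\|_2^2$. The seminormalized unconditional basis of $X$ is therefore not equivalent to that of $\ell_2$. So $X$ is not isomorphic to a Hilbert space.

Next, we show that
$$q_\ell(x)\le8|x|^2\quad\text{if }x\text{ is supported in }[\ell,\infty).\tag{2.7}$$
The blocks which contain both $\ell-1$ and $\ell$ form a chain $B_1\supset\dots\supset B_n$. Let $b_d$ be the sum of $\nu_1(x_B)^2$ over the children $B$ of $B_d$ contained in $[\ell,\infty)$. Then $\nu_\ell(x_{B_1})^2=\sum b_d$. If $B_d$ begins at $k$, Hölder's inequality gives
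$$\nu_1(x_{B_d})^2\ge2^{-1/m_k}\big(\nu_1(x_{B_{d+1}})^2+b_d/2\big),\qquad B_{n+1}=\emptyset.$$
Since $\sum1/m_k<1$, we obtain $\nu_1(x_{B_1})^2\ge\frac14\sum b_d$. The two norms agree on the top blocks contained in $[\ell,\infty)$, and (2.7) follows.

We also have
$$\big|[x,y]_\ell-[y,x]_\ell\big|\le2^{-\ell-2}\sqrt{q_\ell(x)q_\ell(y)}.\tag{2.8}$$
Indeed, consider an $\ell_p$-sum, $p\ge2$, of spaces in which the analogous inequality holds with constant $\kappa$. Let $x,y$ be unit vectors whose components have norms $\alpha_j,\beta_j$. Then $[x,y]=\sum\alpha_j^{p-2}[x_j,y_j]$, and hence
$$|[x,y]-[y,x]|\le\kappa\sum\alpha_j^{p-1}\beta_j+\sum|\alpha_j^{p-2}-\beta_j^{p-2}|\,\alpha_j\beta_j\le\kappa+2(p-2).$$
Induction on the rank gives (2.8), because $2\sum_{k\ge\ell}(p_k-2)\le2^{-\ell-2}$.

*Step 2. The norm of $X$.* Put $\Psi_1=0$ and
$$\Psi_r(x)=\max_{1\le\ell<r}\Big\{\tfrac12\Psi_\ell(x)+q_\ell(x_{[\ell,r)})\Big\},\qquad\|x\|^2=\sup_r\Psi_r(x).\tag{2.9}$$
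Thus $\Psi_r(x)$ is the maximum of $\sum_s2^{-s}q_{r_{s+1}}(x_{I_s})$ over all partitions $I_s=[r_{s+1},r_s)$ with $r=r_0>\dots>r_n=1$. It is nondecreasing in $r$. By (2.7), $\|\cdot\|$ is a norm with $|x|\le\|x\|\le4|x|$.

Suppose that $\ell$ attains the maximum in (2.9). We claim that
$$q_\ell(x_{[\ell,r)})\le2^{\ell+2}x_\ell^2.\tag{2.10}$$
This is clear if $r=\ell+1$. Otherwise, compare with the choice $\ell+1$. For $x'=x_{[\ell+1,r)}$, (2.6) gives
$$(1+2^{-\ell-1})q_\ell(x')\le q_\ell(x_{[\ell,r)})\le x_\ell^2+q_\ell(x'),$$
and (2.10) follows.

*Step 3. Finitely many tests.* Fix $v\in B_X$ and a small $\gamma>0$. We show that the functionals $[v_I,\cdot]_\ell$, where $I=[\ell,r)$, have a $K\gamma$-net of size at most $K\gamma^{-8}$. They are uniformly bounded by (2.7).

By superadditivity of $|\cdot|^3$, a greedy choice splits $\mathbb N$ into at most $K\gamma^{-3}$ intervals $E$, each of which is a singleton or has $|v_E|\le\gamma$. Let $I'$ be the union of those contained in $I$. Then $|v_I-v_{I'}|\le2\gamma$. By Lemma 1.3 and (2.7), replacing $v_I$ by $v_{I'}$ changes the functional by at most $K\gamma$. There are at most $K\gamma^{-6}$ possible sets $I'$.

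Fix a nonempty $I'$, and put $w=v_{I'}$. Divide the integers $\ell\le\min I'$ into at most $K\gamma^{-2}$ classes, on each of which $q_\ell(w)\in[0,8]$ varies by at most $\gamma^2$. If $\ell<\ell'$ lie in one class and $h$ is supported in $I'$, then
$$q_\ell(w)+2[w,h]_\ell\le q_\ell(w+h)\le q_{\ell'}(w+h)\le q_{\ell'}(w)+2[w,h]_{\ell'}+K|h|^2.$$
Taking $\pm h$ with $|h|=\gamma$ shows that $[w,\cdot]_\ell$ and $[w,\cdot]_{\ell'}$ differ by at most $K\gamma$. One representative from each class gives the net.

*Step 4. The covering property.* Let $\varepsilon$ be small, and put $\gamma=\varepsilon^{516}$ and $L=\lceil\log_2(1/\gamma)\rceil$. Let $D\subset B_X$ be closed and convex with $\operatorname{dist}(0,D)\ge\varepsilon$. Apply Lemma 1.8, with $\mathcal F(v)$ consisting of the net from Step 3 and the first $L$ coordinate functionals. We obtain at most $\exp(\gamma^{-4})$ sets $D'$.

Fix one of them, with minimizer $v$. For $z\in D'$, put $y=z-v/2$. Then $\|y\|\le3/2$ and
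$$|y_\ell-v_\ell/2|\le\gamma\quad(\ell\le L),\qquad[v_I,y_I]_\ell\ge\tfrac12q_\ell(v_I)-K\gamma\quad(I=[\ell,r)).\tag{2.11}$$
Since $|v|\ge\varepsilon/4$, we have $|v_{[1,r)}|\ge\varepsilon/8$ for all large $r$. For such an $r$, choose a partition $(I_s)$ by taking a maximizer for $y$ in (2.9) at each stage.

Let $I$ be one of its intervals, beginning at $\ell$. Convexity, (2.8) and (2.11) give
$$q_\ell(z_I)-q_\ell(y_I)\ge[y_I,v_I]_\ell\ge\tfrac12q_\ell(v_I)-K\gamma-2^{-\ell-2}\sqrt{q_\ell(y_I)q_\ell(v_I)}.$$
If $\ell>L$, the last term is at most $K\gamma$ in size. If $\ell\le L$, then (2.10), (2.11) and $v_\ell^2\le2q_\ell(v_I)$ yield
$$\sqrt{q_\ell(y_I)}\le2^{\ell/2}\big(\sqrt{2q_\ell(v_I)}+2\gamma\big).$$
So the last term is at most $\frac14q_\ell(v_I)+K\gamma$ in size. Summing over the partition with weights $2^{-s}$, we arrive at
$$1\ge\Psi_r(z)\ge\Psi_r(y)+\tfrac14\sum_s2^{-s}|v_{I_s}|^2-K\gamma.\tag{2.12}$$

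It remains to bound the sum from below. Put $\Lambda_s=\Psi_{r_s}(y)$, with $r_s=1$ after the partition ends. We have
$$\Lambda_s=\tfrac12\Lambda_{s+1}+q_{r_{s+1}}(y_{I_s})\ge\Lambda_{s+1}.$$
Together with (2.7), this gives $|y_{I_s}|^2\ge\Lambda_{s+1}/16$. Applying superadditivity of $|\cdot|^3$ to $512$ consecutive intervals, we obtain
$$\Lambda_s\ge|y_{[1,r_s)}|^2\ge4\Lambda_{s+512}.$$
Let $s_0=512\lceil\log_2(64/\varepsilon)\rceil$ and $E=[1,r_{s_0})$. Then $|y_E|\le3\varepsilon/128$. By (2.11) with $\ell=1$,
$$\tfrac12|v_E|^2-K\gamma\le|v_E|\,|y_E|,$$
so $|v_E|\le\varepsilon/16$ when $\varepsilon$ is small. Hence $|v_{I_s}|\ge\varepsilon/(16s_0)$ for some $s<s_0$. The sum in (2.12) is therefore at least $\varepsilon^{515}$.

Letting $r\to\infty$, we conclude that $\|z-v/2\|\le1-\varepsilon^{515}/16$. Thus $X$ has the $(\varepsilon,\exp(\gamma^{-4}),\varepsilon^{515}/16)$-covering property. By Lemma 1.7, $\exp(\varepsilon^{-K})$ evaluations suffice for a $10\varepsilon$-solution. This completes the proof. □

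**Remark 2.6.** The problems in Lemma 1.5 involve one nonexpansive mapping and one constant operator. They are special cases of the system in Theorem QCK, so Theorem 2.1 restricts every Banach space version of that theorem which has a uniform rate. Conversely, the search in Lemma 1.7 handles any fixed finite number of mappings and equilibrium problems, at a proportional cost.

## 3 Conclusion

A Banach space in which the common solution problem has a uniform rate satisfying (1.4) is a weak Hilbert space. The threshold for this conclusion lies at rates near $1/\log\log N$, and (1.4) does not imply isomorphism with a Hilbert space. These results concern worst-case evaluation counts. They do not exclude convergence without a uniform rate, and the methods of Theorems 2.3 and 2.5 are not meant to be computationally efficient.

Two questions remain open. Does a polynomial rate force $X$ to be isomorphic to a Hilbert space? Does every weak Hilbert space have an equivalent norm satisfying (1.4)?

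## REFERENCES

[1] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*. Math. Stud., **63** (1994), 123–145.

[2] B. Bollobás, *An extension to the theorem of Bishop and Phelps*. Bull. London Math. Soc., **2** (1970), 181–182.

[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press (2013).

[4] J.P. Contreras and R. Cominetti, *Optimal error bounds for non-expansive fixed-point iterations in normed spaces*. Math. Program., **199** (2023), 343–374.

[5] J. Diakonikolas, C. Guzmán and D. Martínez-Rubio, *Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps*. arXiv:2612.31196 (2026).

[6] R.C. James, *Inner products in normed linear spaces*. Bull. Amer. Math. Soc., **53** (1947), 559–564. (Classical source on symmetry of orthogonality, of which (2.5) and (2.8) are approximate forms.)

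[7] W.B. Johnson, *Banach spaces all of whose subspaces have the approximation property*. In: Special Topics of Applied Mathematics, North-Holland (1980), 15–26.

[8] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*. Springer (1979).

[9] S. Matsushita and W. Takahashi, *Approximating fixed points of nonexpansive mappings in a Banach space by metric projections*. Appl. Math. Comput., **196** (2008), 422–425.

[10] V.D. Milman and G. Pisier, *Banach spaces with a weak cotype 2 property*. Israel J. Math., **54** (1986), 139–158.

[11] V.D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*. Lecture Notes in Math. 1200, Springer (1986).

[12] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley (1983).

[13] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*. Bull. Amer. Math. Soc., **73** (1967), 591–597.

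[14] G. Pisier, *Weak Hilbert spaces*. Proc. London Math. Soc., **56** (1988), 547–579.

[15] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press (1989).

[16] X. Qin, S.Y. Cho and S.M. Kang, *Some results on variational inequalities and generalized equilibrium problems with applications*. Comput. Appl. Math., **29** (2010), 393–421.

[17] W. Takahashi and K. Zembayashi, *Strong convergence theorem by a new hybrid method for equilibrium problems and relatively nonexpansive mappings*. Fixed Point Theory Appl. (2008), Article ID 528476.

[18] M.O. Uba, *A viscosity-Halpern hybrid scheme for countable families of equilibrium and variational inequality problems*. arXiv:2606.03088 (2026).

[19] H.K. Xu, *Inequalities in Banach spaces with applications*. Nonlinear Anal., **16** (1991), 1127–1138.
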